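# The Price of Equivariance in Multi-node Representation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The labeling trick gives graph neural networks (GNNs) most expressive representations of node sets, but it runs the GNN again for every target. We ask how much of this work can be shared. The subset labeling trick serves all $k$-node sets of an $n$-node graph with $\binom n{k-1}$ labeled copies. We prove that its exponent is optimal: every permutation equivariant scheme that pools target embeddings over shared copies needs $n^{k-1-o(1)}$ copies, even on sparse graphs and with unlimited depth and width. We then show that breaking symmetry removes this cost on every graph. One labeled copy and $O(k\log^3 n)$ bits per node let a graph-independent decoder output an exactly invariant, most expressive representation of any set or poset of at most $k$ nodes. The decoder reads only $n^{o(1)}$ embeddings whenever $k=n^{o(1)}$. This second result holds for arbitrary permutation groups, and hence for hypergraphs.

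## 1. Introduction

Predicting a link, a hyperedge or a property of a subgraph requires one representation for several nodes. Graph AutoEncoder (GAE) (Kipf and Welling, 2016) embeds all nodes once and combines the embeddings of the targets. SEAL (Zhang and Chen, 2018) marks the targets first and embeds the marked graph.

A cycle shows the difference. All its nodes are symmetric, so GAE gives every pair the same representation, whatever the distance between the two nodes. A GNN that sees the marks can measure that distance. Wang, Li and Zhang (2025), extending Zhang et al. (2021), formalized marking as the *labeling trick*. They proved that it turns most expressive node representations into most expressive representations of node sets.

The cost is one GNN pass per target. To share passes, Wang et al. proposed the *subset labeling trick*, which marks only part of the target. Marking $k-1$ of the $k$ nodes keeps full expressivity, and marking a single node does not. This leaves a basic question. Could better labelings serve all targets with $n$ passes, or $n^2$, whatever the value of $k$? Such labelings could mark many nodes at once and be tailored to the graph.

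We first show that **no equivariant choice of labelings improves the exponent $k-1$** (Theorem 3). There are batches of $q=n^{k-1+o(1)}$ targets that need $q^{1-o(1)}$ passes, so essentially nothing can be shared. Even matching an ordinary message passing GNN with zero-one labels takes $\Omega(n^{\lfloor k/2\rfloor})$ passes (Proposition 4).

We then keep exact invariance of the output but allow the stored embeddings to break symmetry. We also let the decoder consult nodes outside the target. Now **one pass, short embeddings and subpolynomially many reads per target suffice on every graph** (Theorem 6). For fixed $k$, the memory is $O(n\log^3 n)$ bits and each target costs $2^{O(\sqrt{\log n\log\log n})}$ reads. Up to a factor $n^{o(1)}$, these are the memory and access costs of GAE.

## 2. Preliminaries

We use the setting of Wang et al. (2025). A graph on $V=\{1,\dots,n\}$ is a tensor $\mathbf A$ holding its edges and any node and edge features. Logarithms are to base 2.

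### 2.1 Poset-Graph Isomorphism

A *target* $S$ is a nonempty set of nodes with a partial order. Sets and tuples of distinct nodes are the two extreme cases. We write $(S,\mathbf A)\simeq(S',\mathbf A')$ if a single permutation carries $\mathbf A$ to $\mathbf A'$ and $S$, with its order, to $S'$. Two targets in the same graph are thus isomorphic exactly when they lie in one orbit of the automorphism group $\operatorname{Aut}(\mathbf A)$.

### 2.2 Structural Representations

**Definition 1** (Srinivasan and Ribeiro, 2020). A function $\Gamma$ is a *structural representation* if
$$\Gamma(S,\mathbf A)=\Gamma(S',\mathbf A')\iff(S,\mathbf A)\simeq(S',\mathbf A').$$

A GNN is *node-most-expressive* (NME) if it has this property for single nodes. A *1-WL-GNN* has the distinguishing power of color refinement. We write $\mathbf A^{(P)}$ for the graph with the *zero-one labeling* of $P\subseteq V$, an extra feature that is 1 on $P$ and 0 elsewhere.

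## 3. The Limitation of Equivariantly Sharing Labeled Graphs

### 3.1 Definition of Sharing Schemes

**Definition 2 (Equivariant sharing scheme).** For a graph $\mathbf A$, such a scheme has a finite set $\Omega$ of *views*, an action of $\operatorname{Aut}(\mathbf A)$ on $\Omega$, and an embedding $z(v,\omega)$ of every node in every view. It satisfies:

1. (*equivariance*) $z(gv,g\omega)=z(v,\omega)$ for all $g\in\operatorname{Aut}(\mathbf A)$.
2. (*pooling*) For any listing $u_1,\dots,u_k$ of a target set, the output is a fixed function of the multiset
$$\{\!\{\,(z(u_1,\omega),\dots,z(u_k,\omega))\mid\omega\in\Omega\,\}\!\}.$$

A view stands for one labeled copy of the graph, so $|\Omega|$ counts GNN passes. The embeddings may have any size and be computed in any way. The views and the output function may depend arbitrarily on the graph.

GAE has one view. The set labeling trick has one view per target. Labeling single nodes, as in ID-GNN (You et al., 2021) and NBFNet (Zhu et al., 2021), gives $n$ views. Any equivariant bag of subgraphs (Bevilacqua et al., 2022) is also a set of views, and the views may exchange messages while the embeddings are computed.

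For the subset labeling trick, $\Omega$ consists of the $(k-1)$-subsets $P$, and $z(v,P)=\mathrm{GNN}(v,\mathbf A^{(P)})$. An NME embedding reveals whether $v\in P$, so the output function can select the views with $P\subset S$. By the subset pooling theorem of Wang et al. (2025, Section 6.3), these $\binom n{k-1}$ views separate all non-isomorphic $k$-node sets.

### 3.2 Why Sharing Fails

Take $k=3$. Picture a dial with $p$ positions for each vector $a$ in a grid in $\mathbb F_p^d$. A symmetry $g\in\mathbb F_p^d$ turns dial $a$ by $\langle a,g\rangle$. If a target has positions $x,y,x'$ on the dials $a,a',a+a'$, then $x+y-x'$ is invariant.

A view can detect this invariant only if every symmetry that fixes the view holds all three dials still. One view can hold many dials still. However, if these dials span dimension $r$, equivariance forces $p^r$ translates of the view into $\Omega$. We choose the grid so that an $r$-dimensional subspace contains at most $p^r$ of the relevant triples. A view that serves many triples then brings at least as many translates with it.

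### 3.3 Expressivity of Sharing Schemes

All proofs are in Appendix A. Constants in this section depend on $k$.

**Theorem 3.** *Fix $k\ge2$. For every large $n$ there is a simple, undirected, non-attributed graph with $n$ nodes and $O(n)$ edges on which every equivariant sharing scheme that separates all non-isomorphic $k$-node sets has*
$$|\Omega|\ \ge\ n^{k-1}\,2^{-O(\sqrt{\log n})}.$$
*The same bound holds for separating the non-isomorphic members of one explicit batch $Q$ of $n^{k-1+o(1)}$ target sets. This remains true if the scheme knows $Q$ and is equivariant only under the automorphisms that preserve $Q$.*

The worst-case number of views is therefore $n^{k-1-o(1)}$, and the subset labeling trick attains the optimal exponent.

Theorem 3 asks for full expressivity. An exponent that grows with $k$ is also needed to match the models used in practice.

**Proposition 4.** *Fix $k\ge2$. For every large $n$ there is an attributed graph with $n$ nodes and $O(n)$ edges with the following property. An equivariant sharing scheme needs $\Omega(n^{\lfloor k/2\rfloor})$ views to separate all pairs of $k$-node sets that an $O(k)$-layer 1-WL-GNN with the zero-one labeling trick separates.*

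## 4. Encoding Once for Set and Poset

The graphs of Theorem 3 become easy once an origin is chosen consistently on all dials. Each node can then store its dial and its position. These embeddings are not equivariant, but $x+y-x'$ does not depend on the choice. We now show that a comparable saving is possible for every graph, however complicated its automorphism group.

### 4.1 Definition of Encode-Once Models

**Definition 5 (Encode-once model).** An *encoder* gives the nodes distinct addresses in $\{1,\dots,n\}$ and stores a $w$-bit embedding at each address. A deterministic *decoder*, the same for all graphs, receives $n$, $k$ and a target of at most $k$ nodes written in addresses. It reads at most $t$ embeddings, choosing each address from what it has already seen, and outputs $\Gamma(S,\mathbf A)$.

This is the cell-probe model (Yao, 1981) with one cell per node. Reading embeddings outside the target is familiar in link prediction: Neural Common Neighbor (Wang et al., 2024) reads those of the common neighbors.

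### 4.2 Expressivity of Encode-Once Models

**Theorem 6.** *For all $n\ge4$ and $1\le k\le n$ there is an encode-once model with*
$$w=O(k\log^3 n),\qquad t=2^{O\left(\sqrt{\log n\,\cdot\,\log(k\log n)}\right)}$$
*such that, for all isomorphic $n$-node graphs $\mathbf A,\mathbf A'$ and all targets $S,S'$ of at most $k$ nodes,*
$$\Gamma(S,\mathbf A)=\Gamma(S',\mathbf A')\iff(S,\mathbf A)\simeq(S',\mathbf A').$$
*The implied constants are absolute. In particular, $w$ and $t$ are $n^{o(1)}$ whenever $k=n^{o(1)}$.*

The guarantee is exact and holds for all targets simultaneously. Appending a structural representation of the whole graph, computed once, gives Definition 1 across non-isomorphic graphs as well.

The encoder uses one labeled copy, in which every node is labeled by its address. Each stored string is a function of the node's NME embedding in that copy. The addresses depend on a choice among symmetric alternatives, and the output does not.

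### 4.3 How the Decoder Works

Each node stores its images under a short list of automorphisms. Applying a product of $\ell$ listed automorphisms to a node therefore costs $\ell$ reads. The decoder uses such products to move the target to a canonical member of its orbit.

It does so from coarse to fine, along a hierarchy of invariant partitions of $V$. After placing the target at one level, it needs automorphisms that preserve this placement. There are too many placements to store these, so it builds them from the previous level's automorphisms. Each level multiplies the lengths of the products by $O(k\log n)$. Merging levels of small branching reduces the depth, and balancing depth against branching gives the square root in the exponent.

A level of large branching may be impossible to subdivide. There the decoder has to recognize a permutation from a few of its values. This is possible unless a large alternating group is involved. A preliminary stage therefore moves the target into a position where all large alternating groups can be replaced by small ones.

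### 4.4 Complexity

For fixed $k$, the results compare as follows.

| Method | Structural | Copies for all targets | Embeddings read per target |
|---|---|---|---|
| GAE | no | $1$ | $k$ |
| Set labeling trick | yes | $\binom nk$ | $k$ |
| Subset labeling trick | yes | $\binom n{k-1}$ | $k^2$ |
| Best equivariant sharing scheme | yes | $n^{k-1-o(1)}$ | up to $k$ per view |
| Theorem 6 | yes | $1$ | $n^{o(1)}$ |

Theorem 6 both breaks symmetry and reads adaptively. Adaptivity alone does not give its guarantee. To state this, let the embedding in a *pointer model* consist of arbitrary data and an ordered list of $s$ nodes. The decoder may read any node it has encountered, and may compare node names only for equality. The model is *equivariant* if automorphisms preserve the data and commute with the pointers.

**Proposition 7.** *An equivariant pointer model that separates all non-isomorphic node pairs of the directed $n$-cycle with $t$ reads has $st=\Omega(\sqrt n)$.*

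Without equivariance, Theorem 6 gives a pointer model with $st=n^{o(1)}$. Each node stores its address $x$ as data and points to the addresses $x\pm2^i$.

Theorem 6 bounds memory and reads. Like the NME assumption, it makes no claim that encoding is efficient, and computation between reads is not charged. Remark 16 describes that computation for fixed $k$. Also, identifying the orbit of a target does not make every statistic of the target cheap to compute.

## 5. Encoding Once for Hypergraph

The proof of Theorem 6 uses only the action of the automorphism group on the nodes. It therefore applies to hypergraphs directly, without passing to the incidence graph.

**Corollary 8.** *Theorem 6 holds for attributed hypergraphs on $n$ nodes, with bounds independent of the number of hyperedges.*

## 6. Related Work

Srinivasan and Ribeiro (2020) showed that structural node representations do not determine structural link representations. They also related structural representations to distributions of positional embeddings. Zhang et al. (2021) and Wang et al. (2025) developed the labeling trick. The latter work supplies the upper bound that Theorem 3 matches, and its negative results on sharing concern labeling a single target node. Theorem 3 covers all equivariant labelings.

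Holographic node representations (Bevilacqua et al., 2025) are closest to our aim. They break symmetry in a task-independent encoding and restore it for tasks of each order. Our results quantify the worst-case resources that such a separation of encoding and decoding needs. Subgraph sketching (Chamberlain et al., 2023) and Neural Common Neighbor avoid relabeling by using selected pairwise features, and Lachi et al. (2025) place them below SEAL in expressivity. Shirzad et al. (2026) prove embedding size lower bounds for tracing relations in knowledge graphs, where a specified answer must be retrieved.

Canonical images under permutation groups are studied by Linton (2004) and Jefferson et al. (2019), whose algorithms search using the whole group. Das et al. (2023) give multiplication data structures of size linear in the order of the group, which can be exponential in $n$. We know of no published canonical image structure for all groups with near-linear size and subpolynomially many probes.

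Our lower bounds use gadgets in the style of Cai, Fürer and Immerman (1992), with grid parameters balanced as in Behrend (1946). Bounding size through orbits is standard for symmetric circuits (Anderson and Dawar, 2017). Proposition 7 adapts the collision argument of Shoup (1997).

Our upper bound uses block hierarchies (Luks, 1982), random subproducts (Erdős and Rényi, 1965), and shallow Schreier trees with random stabilizer elements (see Seress, 2003). Treating alternating factors separately goes back to Babai, Luks and Seress (1997). The new steps are the removal of all large alternating factors with few stored permutations, and the reconstruction of stabilizers at query time from few reads.

## 7. Conclusions

The cost of the labeling trick is inherent in equivariant sharing: $n^{k-1-o(1)}$ labeled copies are necessary, and subset labeling attains this exponent. If only the output must be invariant, one encoding of near-linear size and subpolynomially many reads per target suffice. Two questions remain open. One is the exact exponent, between $\lfloor k/2\rfloor$ and $k-1$, for matching labeled 1-WL-GNNs. The other is whether polylogarithmically many reads suffice in Theorem 6.

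## Appendix A. Proofs

### A.1 Dial Graphs

Let $p$ be prime and $\Lambda\subseteq\mathbb F_p^d$. Let $R$ be a set of pairs $(a,a')$ with $a,a',a+a'\in\Lambda$. The graph $\mathcal G(\Lambda,R)$ has two kinds of nodes.

- For $a\in\Lambda$ and $x\in\mathbb F_p$, there is a node $(a,x)$ with feature $a$ and an arc to $(a,x+1)$. These nodes form *dial* $a$.
- For $(a,a')\in R$ and $x,y\in\mathbb F_p$, there is a *relation node* $[a,a',x,y]$ with feature $(a,a')$. Edges of types 1, 2, 3 join it to $(a,x)$, $(a',y)$, $(a+a',x+y)$ respectively.

The group $H=\mathbb F_p^d$ acts by automorphisms:
$$g(a,x)=(a,x+\langle a,g\rangle),\qquad g[a,a',x,y]=[a,a',x+\langle a,g\rangle,y+\langle a',g\rangle].$$
Conversely, every automorphism rotates each dial $a$ by some amount $\theta(a)$. Considering the image of $[a,a',0,0]$ gives
$$\theta(a+a')=\theta(a)+\theta(a')\qquad\text{for }(a,a')\in R.\tag{1}$$

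For $k\ge3$, a *circuit* is a sequence $a_1,\dots,a_k\in\Lambda$ in which $a_1,\dots,a_{k-1}$ are linearly independent and have sum $a_k$. Any $k-1$ of its vectors are independent. Its two targets are
$$S=\{(a_1,0),\dots,(a_{k-1},0),(a_k,0)\},\qquad S'=\{(a_1,0),\dots,(a_{k-1},0),(a_k,1)\}.$$

Consider a sharing scheme equivariant under $H$. Since $H$ is abelian, all views in an $H$-orbit $O\subseteq\Omega$ have the same stabilizer $H_O$. Put $W_O=H_O^\perp$, so that
$$|O|=p^{\dim W_O}.\tag{2}$$
We say that $O$ *covers* a circuit if $W_O$ contains all its vectors.

**Lemma 9.** *If the scheme separates the two targets of a circuit, then some orbit covers the circuit.*

*Proof.* List the targets as $u_1,\dots,u_k$ and $u'_1,\dots,u'_k$ in the order above. Suppose that $O$ does not cover the circuit, and choose $a_i\notin W_O$. Some element of $H_O$ turns dial $a_i$ nontrivially, so $H_O$ is transitive on this dial. By equivariance, $z(\cdot,\omega)$ is constant on this dial for every $\omega\in O$.

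The other $k-1$ vectors are independent. Hence some $g\in H$ has $gu_j=u'_j$ for all $j\ne i$. For every $\omega\in O$ and every $j$, including $j=i$, we get
$$z(u'_j,g\omega)=z(gu_j,g\omega)=z(u_j,\omega).$$
Since $g$ permutes $O$, this orbit contributes the same multiset to both targets. If no orbit covers the circuit, the two outputs agree. $\square$

The proof uses only the action of $H$ on the dials. It remains valid in any graph containing dials with this action. It also remains valid if a node fixed by $H$ is added to both targets.

### A.2 Proof of Theorem 3

**The case $k=2$.** Take an undirected cycle of prime length $p\in[n/2,n]$, padded with isolated nodes. Let $Q$ consist of the $2p$ pairs at distance one or two. If $|\Omega|<p$, the rotation group fixes every view. All cycle nodes then have the same embedding within each view, so all members of $Q$ get the same output. Thus $|\Omega|\ge n/2$.

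From now on let $k\ge3$.

**Step 1: the graph.** For $d\ge k$, put $M=2^d$ and choose a prime $p$ with $M^{k-1}\le p\le2M^{k-1}$. Since $p>(k-1)M$, we may regard
$$\Lambda=\{0,1,\dots,(k-1)M\}^d$$
as a subset of $\mathbb F_p^d$. Let $R$ contain all pairs $(a,e_i)$ with $a,a+e_i\in\Lambda$, where $e_i$ is a standard basis vector. The graph has $O(dp^2(kM)^d)=2^{d^2+O(d)}$ nodes and edges.

By (1) and induction along the grid, the rotation $\theta(a)$ of any automorphism is a linear function of $a$. An automorphism taking $S$ to $S'$ would have $\theta(a_1)=\dots=\theta(a_{k-1})=0$ and $\theta(a_k)=1$, which is impossible. So the two targets of every circuit are non-isomorphic.

**Step 2: counting.** Let $\mathcal C$ be the set of circuits with $a_1,\dots,a_{k-1}\in\{1,\dots,M\}^d$. The vectors of an $r$-dimensional subspace are determined by some $r$ coordinates. Such a subspace therefore contains at most $M^r$ points of $\{1,\dots,M\}^d$. Choosing the independent vectors one at a time gives
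$$|\mathcal C|\ge(M^d-M^{k-2})^{k-1}\ge2^{(k-1)(d^2-1)}.$$
By the same bound and (2), an orbit $O$ with $\dim W_O=r$ covers at most
$$M^{r(k-1)}\le p^r=|O|$$
members of $\mathcal C$. Lemma 9 now gives $|\Omega|=\sum_O|O|\ge|\mathcal C|$.

**Step 3: removing features.** Replace each arc or typed edge by a path with two new interior nodes. Color these nodes to record the type and direction. The result is a simple node-colored graph of minimum degree at least two. Attach to every node a rooted tree of size $O(d^2)$, using non-isomorphic trees for different colors, and erase the colors.

The colored graph is the 2-core of the new graph, so every automorphism restricts to a color-preserving automorphism of it. The action of $H$ extends to the new graph. Steps 1 and 2 therefore still apply. The graph has $2^{d^2+O(d)}$ nodes, and its number of edges is linear in its number of nodes.

Choose the largest $d$ for which it has at most $n$ nodes, and pad with isolated nodes. Then $d^2=\log n-O(\sqrt{\log n})$, which gives the stated bound.

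**Step 4: the batch.** Let $Q$ contain every set with one node on each dial of some circuit in $\mathcal C$. The group $H$ preserves $Q$, and
$$|\mathcal C|/k!\le|Q|\le p^k|\mathcal C|.$$
Hence $|Q|=n^{k-1+o(1)}$. The argument used only equivariance under $H$ and targets in $Q$. $\square$

### A.3 Proof of Proposition 4

For $k=2$, use the cycle from A.2. One layer with zero-one labels distinguishes an adjacent pair from a non-adjacent pair. For odd $k$, use the construction for $k-1$ and add one isolated node with its own feature to all targets.

Let $k=2j\ge4$ and $p=2$. Take a space with basis $c_1,\dots,c_{j-1}$ and $a_{i,l}$, where $1\le i\le j$ and $1\le l\le N$. Define
$$s_i=c_1+\dots+c_i\quad(i<j),\qquad c_j=s_{j-1},\qquad a'_{i,l}=a_{i,l}+c_i.$$
Let $\Lambda$ contain all these vectors. Let $R$ contain the pairs $(a_{i,l},a'_{i,l})$ and the pairs $(s_{i-1},c_i)$ for $2\le i<j$. The graph has $O(N)$ nodes and edges. We take $N=\Theta(n)$ and pad with isolated nodes.

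Each of the $N^j$ choices of $l_1,\dots,l_j$ gives a circuit
$$a_{1,l_1},\,a'_{1,l_1},\,\dots,\,a_{j,l_j},\,a'_{j,l_j}.$$
Indeed, these vectors sum to zero and span a space of dimension $2j-1$.

Label one of the two targets of this circuit. For each $i$, exactly one relation node with feature $(a_{i,l_i},a'_{i,l_i})$ has two labeled neighbors. Message passing can identify it and put mark $i$ on its neighbor in dial $c_i$. Marks $1,\dots,j-1$ are at position 0. Combining them through the relations $(s_{i-1},c_i)$ identifies the node $(s_{j-1},0)=(c_j,0)$ in $O(k)$ rounds.

Mark $j$ lies on this node for $S$, and on $(c_j,1)$ for $S'$. Both nodes are at distance two from $(a_{j,l_j},0)$, which is the only target node with its feature. A 1-WL-GNN with $O(k)$ layers therefore separates $S$ from $S'$.

A subspace of dimension $r$ contains at most $r$ of the vectors $a_{i,l}$. An orbit of size $2^r$ thus covers at most $r^j\le C_j2^r$ of these circuits, for a constant $C_j$. By Lemma 9, $|\Omega|\ge N^j/C_j$. $\square$

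### A.4 Proof of Theorem 6 and Corollary 8

Both follow from a statement about groups.

**Theorem 10.** *Let $w,t$ be as in Theorem 6. There is one decoder with the following property. For every $G\le\operatorname{Sym}(V)$, there are addresses and $w$-bit embeddings from which the decoder, using at most $t$ reads, maps each target $S$ of at most $k$ nodes to a target $\operatorname{can}(S)$ in the $G$-orbit of $S$. Moreover, $\operatorname{can}(gS)=\operatorname{can}(S)$ for all $g\in G$.*

To deduce the two results, fix one representative of each isomorphism class of graphs or hypergraphs. Apply Theorem 10 to the action of its automorphism group on the nodes. Encode any other member of the class through any isomorphism to the representative. Two such isomorphisms differ by an automorphism, so the choice does not affect $\operatorname{can}(S)$. Two targets receive the same output exactly when they are isomorphic.

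The rest of this subsection proves Theorem 10. Put
$$\lambda=\lceil\log n\rceil,\qquad b=(k+2)\lambda+10.$$
A *section* of a group is a quotient of a subgroup. A *base* of a permutation group is a set of points whose pointwise stabilizer is trivial. An element is determined by its values on a base, and a greedy choice gives any group $P$ a base of size at most $\log|P|$.

We use four published results. The last three rely on the classification of finite simple groups.

**(F1)** (Dixon and Mortimer, 1996, Theorem 5.2A.) Let $|\Delta|=\nu\ge10$ and $1\le r\le\nu/2$. Suppose $X\le\operatorname{Alt}(\Delta)$ has index less than both $\binom\nu r$ and $\frac12\binom\nu{\lfloor\nu/2\rfloor}$. Then $X$ preserves a set $E$ with $|E|<r$ and contains $\operatorname{Alt}(\Delta\setminus E)$.

**(F2)** (Unaffected Stabilizer Theorem; Babai, 2016, Theorem 1.3.1(a).) Let $L\le\operatorname{Sym}(V)$, and let $\varphi:L\to\operatorname{Alt}(\nu)$ be onto, with $\nu>\max\{8,2+\log n\}$. If $\varphi$ maps the stabilizer $L_x$ onto $\operatorname{Alt}(\nu)$ for every $x\in U$, then it also maps the pointwise stabilizer of $U$ onto $\operatorname{Alt}(\nu)$.

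**(F3)** (A consequence of Maróti, 2002, Theorem 1.1.) A primitive group $P$ of degree at most $n$ satisfies one of the following:

- $\log|P|=O(\lambda^2)$.
- $P$ has a normal subgroup $\operatorname{Alt}(\nu)^r$ with $\nu\ge5$ and $1\le r\le\lambda$, and $|P|\le(\nu!)^r\,r!$.

**(F4)** (Pyber and Shalev, 1997.) There are at most $m^{O(\log m)}$ conjugacy classes of primitive subgroups of $\operatorname{Sym}(m)$.

Fix a catalogue containing one group from each class in (F4), together with a base of size at most the logarithm of its order. The catalogue is part of the decoder. An entry of degree $m$ has an index of $O(\log^2m)$ bits.

#### Step 1: Supports in the alternating factors

Fix a chief series $G=N_0>N_1>\dots>N_\ell=1$, with factors $F_j=N_{j-1}/N_j$. Each factor is a direct power of a simple group. Call $F_j$ *large* if that group is $\operatorname{Alt}(\nu)$ with $\nu>b$. Write a large factor as
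$$F_j=\prod_{i\in I_j}\operatorname{Alt}(\Delta_i),\qquad\Delta_i=\{(i,\alpha)\mid1\le\alpha\le\nu_i\},$$
where the sets $I_j$ are disjoint. We call $(i,\alpha)$ an *atom* and $\alpha$ its *index*. Since $\nu_i!/2\le n!$, we have $\nu_i\le n$.

For $\nu\ge7$, the automorphism group of $\operatorname{Alt}(\nu)^m$ is $\operatorname{Sym}(\nu)\wr\operatorname{Sym}(m)$. Conjugation therefore makes $G$ act on the atoms of each large factor and permute the sets $\Delta_i$. We write $g\Delta_i=\Delta_{g(i)}$. An element of $N_{j-1}$ acts on the atoms of $F_j$ as its image in $F_j$, and it fixes all atoms of earlier factors.

**Lemma 11.** *Each $x\in V$ has a set $\operatorname{supp}(x)$ of at most $\lambda$ atoms such that:*

1. *$\operatorname{supp}(gx)=g\operatorname{supp}(x)$ for all $g\in G$.*
2. *For $i\in I_j$, the image of $G_x\cap N_{j-1}$ in $F_j$ contains $\operatorname{Alt}(\Delta_i\setminus\operatorname{supp}(x))$.*

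*Proof.* Let $X^{(j)}$ be the image of $G_x\cap N_{j-1}$ in $F_j$. Taking the product over all chief factors,
$$\prod_j|F_j:X^{(j)}|=|G:G_x|\le n.\tag{3}$$
For $i\in I_j$, the group $X_i=X^{(j)}\cap\operatorname{Alt}(\Delta_i)$ has index at most $n$ in $\operatorname{Alt}(\Delta_i)$. Apply (F1) with $r=\lambda+1$. Both thresholds in (F1) exceed $2^\lambda\ge n$ because $\nu_i>b$. We obtain a set $E_i$ of size at most $\lambda$.

The set $E_i$ is the complement of the unique $X_i$-orbit of size greater than $\nu_i/2$. Define $\operatorname{supp}(x)=\bigcup_iE_i$. Uniqueness gives property 1, and (F1) gives property 2.

The group $X^{(j)}$ normalizes each $X_i$, so it preserves each $E_i$. Hence
$$|F_j:X^{(j)}|\ge\prod_{i\in I_j}\binom{\nu_i}{|E_i|}\ge2^{\sum_{i\in I_j}|E_i|}.$$
Together with (3), this gives $|\operatorname{supp}(x)|\le\lambda$. $\square$

For a set $U$ of nodes, let $\operatorname{supp}(U)$ be the union of their supports. The *core* consists of the atoms of index at most $b$. Define the subgroup
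$$K=\{g\in G\mid g(i,\alpha)=(g(i),\alpha)\text{ for every atom with }\alpha>b\}.$$

**Lemma 12.** *Let $|U|\le k$ and $g\in G$. If $\operatorname{supp}(U)$ and $\operatorname{supp}(gU)$ lie in the core, then some element of $K$ agrees with $g$ on $U$.*

*Proof.* Put $U'=gU$ and $E=\operatorname{supp}(U')$, so $|E|\le k\lambda$. For $i\in I_j$, let $L$ be the preimage in $N_{j-1}$ of the subgroup $\operatorname{Alt}(\Delta_i\setminus E)$ of $F_j$. By Lemma 11, $L_x$ maps onto this subgroup for every $x\in U'$. Its degree exceeds $2\lambda+10$. By (F2),

$(*)$ every element of $\operatorname{Alt}(\Delta_i\setminus E)$ lifts to an element of $N_{j-1}$ that fixes $U'$ pointwise.

We now correct $g$ on the large factors in increasing order of $j$. Take $i\in I_j$. The two sequences
$$\big(g(i,\alpha)\big)_{\alpha>b}\qquad\text{and}\qquad\big((g(i),\alpha)\big)_{\alpha>b}$$
each consist of distinct atoms of $\Delta_{g(i)}\setminus E$. The first avoids $E$ because $\operatorname{supp}(U)$ lies in the core, and the second because $E$ does. Each sequence omits at least $b-k\lambda\ge2$ atoms of $\Delta_{g(i)}\setminus E$. So some even permutation of that set carries the first sequence to the second.

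Lift these permutations by $(*)$ for all $i\in I_j$, and multiply $g$ on the left by the lifts. This changes neither the action of $g$ on $U$ nor its action on earlier atoms. After the last large factor, the corrected element lies in $K$. $\square$

#### Step 2: Moving the support into the core

**Lemma 13.** *With $O(k\lambda^2)$ bits per node and $O(k^2\lambda^2)$ reads, the decoder can replace any target by one in the same $G$-orbit whose support lies in the core.*

*Proof.* Choose any permutation $\sigma_\nu\in\operatorname{Sym}(\nu)$ for each $\nu>b$. We claim that some $g\in G$ satisfies
$$g(i,\alpha)=\big(g(i),\tau_i\sigma_{\nu_i}(\alpha)\big)\quad\text{for all atoms, where }\tau_i\in\{\mathrm{id},(1\;2)\}.\tag{4}$$
Start from the identity and treat the large factors in increasing order. Suppose the current element maps $\Delta_i$ to $\Delta_{g(i)}$ by the permutation $\pi_i$ of indices. Choose $\tau_i$ so that $\tau_i\sigma_{\nu_i}\pi_i^{-1}$ is even. One element of $N_{j-1}$ realizes these even permutations on all the sets $\Delta_{g(i)}$ with $i\in I_j$. Multiplying by it on the left establishes (4) for $F_j$ and preserves (4) for earlier factors. This proves the claim.

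Apply the claim to two kinds of permutations:

- For $0\le l<\lambda$, the *rotation* of the indices $b+1,\dots,\nu$ by $2^l$ steps, fixing $1,\dots,b$.
- For $3\le c\le b$, the *swap* of the indices $c$ and $b+1$.

Each node stores its images under the resulting $O(k\lambda)$ elements of $G$. It also stores the pair $(\nu_i,\alpha)$ for every atom $(i,\alpha)$ in its support. This takes $O(k\lambda^2)$ bits.

Suppose that the support of the current target has an atom outside the core. At most $\lambda$ rotations bring its index to $b+1$, and rotations preserve the core. Since $b-2>k\lambda$, some $c\in\{3,\dots,b\}$ is not the index of any atom now in the support. The swap for $c$ moves the chosen atom into the core and moves no support atom out of it.

Thus at most $k\lambda$ rounds suffice, and each uses $O(k\lambda)$ reads. $\square$

By Lemma 12, two $G$-equivalent targets are $K$-equivalent after this procedure. It remains to compute canonical images under $K$.

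#### Step 3: Primitive sections of $K$ are small

**Lemma 14.** *If a section $P$ of $K$ is a primitive group of degree at most $n$, then $\log|P|=O(k\lambda^4)$.*

*Proof.* First let $T$ be a nonabelian composition factor of $G$ that is not alternating. Choose a minimal subgroup $L\le G$ that maps onto $T$, and a node $x$ moved by $L$. By minimality, the image of $L_x$ is a proper subgroup of $T$, and its index is at most $n$. So $T$ has a faithful primitive action of degree at most $n$. Since $T$ is simple and not alternating, (F3) gives $\log|T|=O(\lambda^2)$.

The factors of the series $K\cap N_j$ embed in the groups $F_j$. When $F_j$ is large, the image fixes all atoms outside the core, so it lies in a power of $\operatorname{Alt}(b)$. A simple section of a group is a section of one factor of any normal series, and a simple section of a direct product is a section of one direct factor.

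Consequently, a section $\operatorname{Alt}(\nu)$ of $K$ with $\nu\ge5$ is a section of $\operatorname{Alt}(b)$ or of some $T$ as above. In the first case $\nu\le b$. In the second, $\nu\le\log(\nu!/2)=O(\lambda^2)$. So $\nu=O(k\lambda^2)$ in both cases.

Applying (F3) to $P$ now gives either $\log|P|=O(\lambda^2)$ or
$$\log|P|\le\lambda(\nu\log\nu+\log\lambda)=O(k\lambda^4).\qquad\square$$

#### Step 4: A shallow hierarchy

Define $B$ by $\log B=\lceil\sqrt{\lambda\log(k\lambda)}\rceil$. In each $K$-orbit, take a maximal chain of invariant partitions, from the whole orbit down to singletons. At each step, all blocks have the same number of children, and the stabilizer of a block acts primitively on its children. The product of the branching numbers is at most $n$.

Call a step *wide* if its branching number is at least $B$. Cut each run of other steps greedily into pieces of total branching in $[B,B^2)$, with possibly one smaller piece at the end. Merge each piece into one *narrow* step.

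There are at most $\lambda/\log B$ wide steps and full pieces together, and at most $\lambda/\log B+1$ smaller pieces. Pad with narrow steps of branching one, so that all orbits have the same depth
$$1\le D\le2\lambda/\log B+1.\tag{5}$$
This gives $K$-invariant partitions $\mathcal P_0,\dots,\mathcal P_D$ of $V$, from orbits to singletons.

We number the children of every block. At a narrow step, any numbering will do. At a wide step, number the children of one block $C_0$ so that its stabilizer induces a catalogue group $P$. For each other block $C$ in its orbit, transport this numbering by a fixed $t_C\in K$ with $t_CC_0=C$. Since $t_{gC}^{-1}gt_C$ stabilizes $C_0$, every $g\in K$ maps the children of $C$ to those of $gC$ by a permutation of numbers that lies in $P$.

Assign addresses lexicographically, by orbit and then by child numbers. Each node stores the first address of its orbit, the orbit's branching numbers, and the catalogue indices of its wide steps. By (F4), this takes $O(\lambda^2)$ bits. One embedding thus describes the entire hierarchy on its orbit.

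The *test children* of a block are all its children at a narrow step, and the catalogue base at a wide step. By Lemma 14, their number is at most
$$\beta=B^2+O(k\lambda^4).$$
If the decoder evaluates $g\in K$ on one node of each test child of $C$, it learns $gC$ and the image of *every* child of $C$.

#### Step 5: Stabilizer elements as short words

For $j<D$, the *level-$j$ shadow* of a target is the set of blocks of $\mathcal P_j$ that it meets. Its level-$D$ shadow is the target itself, including its order. A shadow $Y$ of level $j\ge1$ determines a *parent* shadow $X$ of level $j-1$, and their stabilizers satisfy $K_Y\le K_X$. For each $j<D$ there are at most $n^k$ shadows of level $j$.

Put $r=6k\lambda$, and choose $g_1,\dots,g_{Dr}\in K$. For each shadow $X$ of level $j<D$, we define a list $L(X)$ of $(D-j)r$ elements of $K_X$. At level 0 we have $K_X=K$, and the list is $g_1,\dots,g_{Dr}$.

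Given $L(X)=(h_1,\dots,h_r,f_1,f_2,\dots)$, its *cube* is the family of products
$$h^e=h_r^{e_r}\cdots h_1^{e_1},\qquad e\in\{0,1\}^r,$$
ordered lexicographically by $e$. For a shadow $Y$ of level less than $D$ with parent $X$, set
$$L(Y)=(c_1f_1,\,c_2f_2,\,\dots),\tag{6}$$
where $c_i$ is the first cube element that carries $f_iY$ to $Y$. If there is none, use an element of $K_X$ that does so, chosen by a fixed rule from $f_iY$ and $Y$.

Call $X$ *good* if, for all $y,y'\in V^k$ in the same $K_X$-orbit, some cube element carries $y$ to $y'$. In that case the cube also connects any two $K_X$-equivalent shadows with parent $X$. To see this, let $y$ list the nodes of a target with the first shadow, with repetitions if needed.

**Lemma 15.** *The elements $g_1,\dots,g_{Dr}$ can be chosen so that every shadow of level less than $D$ is good.*

*Proof.* Choose them independently and uniformly from $K$. We show by induction that, for each fixed $X$, the entries of $L(X)$ are independent and uniform in $K_X$.

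Condition on $h_1,\dots,h_r$. In (6), the multiplier $c_i$ then depends only on $f_iY$. For each possible value $Y'$, multiplication by it maps the coset $\{f\in K_X\mid fY=Y'\}$ bijectively onto $K_Y$. Hence the elements $c_if_i$ are independent and uniform in $K_Y$. This completes the induction.

Now fix $X$, and fix $y,y'$ in a $K_X$-orbit of size $N\le n^k$. Each $h^e$ with $e\ne0$ is uniform in $K_X$. These products are also pairwise independent: if $e_i=1$ and $e'_i=0$, conditioning on all entries except $h_i$ fixes $h^{e'}$ and leaves $h^e$ uniform.

The number of $e\ne0$ with $h^ey=y'$ therefore has mean $(2^r-1)/N$ and variance at most its mean. By Chebyshev's inequality, it is zero with probability at most $n^k/(2^r-1)$. A union bound over $X,y,y'$ bounds the probability of any failure by
$$\frac{D\,n^{4k}}{n^{6k}-1}<1.\qquad\square$$

Fix such a choice. Each node stores its images under $g_1,\dots,g_{Dr}$, using $O(Dr\lambda)=O(k\lambda^3)$ bits. The fallback rule in (6) is now never used. Each entry of a level-$j$ list is therefore a word of length at most $(r+1)^j$ in the stored elements.

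#### Step 6: The decoder

The decoder first runs the procedure of Lemma 13. It then reads the nodes of the resulting target to learn the hierarchies on their orbits. It maintains a current target and, as words, the list of its current shadow. For $j=1,\dots,D$, it does the following.

1. Let $X$ be the level-$(j-1)$ shadow of the current target. Evaluate every word of $L(X)$ on one node in each test child of each block in $X$. By Step 4, this reveals how each word permutes all the children of these blocks.
2. Apply all cube elements to the current level-$j$ shadow. This needs no reads, and by goodness it yields the whole $K_X$-orbit of that shadow. Let $Y$ be the least member of the orbit in a fixed order.
3. Choose a cube element that carries the shadow to $Y$, and apply its word to the nodes of the current target.
4. If $j<D$, form the words of $L(Y)$ by (6). This needs no reads either.

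It outputs the final target.

**Correctness.** Only elements of $G$ are applied, so the output lies in the orbit of the input. Consider runs on two $G$-equivalent inputs. After Lemma 13 their targets are $K$-equivalent, and they remain so. In particular, their level-0 shadows agree.

Suppose both targets have shadow $X$ at level $j-1$. An element of $K$ carrying one target to the other preserves $X$. Their level-$j$ shadows thus lie in the same $K_X$-orbit, and both runs choose the same $Y$. At level $D$ the shadows are the targets themselves, so the outputs agree.

**Cost.** Steps 2, 4 and 5 store $O(k\lambda^3)$ bits per node in total. Each of the $D$ iterations evaluates at most $Dr$ words of length at most $(r+1)^{D-1}$ on at most $k\beta$ nodes. It also evaluates one cube word on at most $k$ nodes. The total number of reads is
$$O\big(k^2\lambda^2+D^2k\beta(r+1)^D\big).$$
By (5), its logarithm is
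$$O\Big(\log B+\log(k\lambda)+\frac{\lambda\log(k\lambda)}{\log B}\Big)=O\big(\sqrt{\lambda\log(k\lambda)}\big),$$
where we used $\log(k\lambda)\le2\lambda$. This proves Theorem 10. $\square$

**Remark 16.** For fixed $k$, the uncharged computation can be confined to a table that does not depend on the graph. Insert steps of branching one, at most doubling $D$, so that each level has either only narrow steps or only wide and one-child steps.

At a level of the first kind, at most $(kB^2)^k2^{k^2}=n^{o(1)}$ shadows share a parent. The required cube elements can then be found by dynamic programming over $h_1,\dots,h_r$. At a level of the second kind, the data used and the exponent vectors produced have $\operatorname{polylog}n$ bits. The decoder therefore runs in time $n^{o(1)}$ given one graph-independent table of size $2^{\operatorname{polylog}n}$.

### A.5 Proof of Proposition 7

Identify the nodes with $\mathbb Z_n$. By equivariance, all nodes hold the same data, and pointer $l$ has the form $v\mapsto v+\delta_l$.

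Simulate the decoder for at most $t$ reads on two disjoint copies of this encoded cycle, starting from node 0 in each copy. Let $I,J\subseteq\mathbb Z_n$ be the nodes it encounters in the two copies. Then $|I|+|J|\le st+2$.

Suppose $\delta\notin I-J$. Send node $i$ of the first copy to $i$, and node $j$ of the second copy to $j+\delta$. This map respects data and pointers, and it is injective on the encountered nodes. The real run on $\{0,\delta\}$ therefore has the same transcript as the simulation. So all such $\delta$ give the same output.

The pairs $\{0,\delta\}$ with $1\le\delta\le\lfloor n/2\rfloor$ are pairwise non-isomorphic, so at most one of these values of $\delta$ lies outside $I-J$. Hence
$$\lfloor n/2\rfloor-1\le|I|\,|J|\le(st+2)^2/4.\qquad\square$$
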